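# An inverse problem for the dimension-reducing method: objective functions with prescribed gradient zero sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dimension-reducing method sees an objective function only through the $n$ hypersurfaces on which its partial derivatives vanish. We ask which hypersurfaces occur. They are prescribed as the zero sets of the components of a $C^1$ system, near a solution where the Jacobian is nonsingular with positive diagonal. All the answers are local, and they depend on the smoothness required.

A strongly convex objective with Lipschitz gradient exists if and only if the Gauss–Seidel steps of the Jacobian converge in every order; no symmetry is needed. When the principal minors and the entries of the Jacobian are nonzero, a $C^2$ objective with nonsingular Hessian exists if and only if a sign condition holds at the solution and one first-order identity holds along each triple intersection.

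For Jacobians with positive principal minors and nonzero entries, we also determine when these conditions guarantee a smooth strongly convex objective for smooth hypersurfaces. They do for $n=2$, they do for $n=3$ apart from one explicit family of Jacobians, and they never do for $n\ge4$.

*Keywords:* Dimension-reducing method; Gradient signs; Gauss–Seidel method; Best-response potential; Whitney extension

*AMS classification:* 65K10; 65H10; 26B25; 91A10

## 1. Introduction

Several methods for minimizing a function $f:\mathscr D\subset\mathbb R^n\to\mathbb R$ make no use of the size of its gradient. They depend only on the hypersurfaces

$$\mathscr B_i=\{x:\partial_if(x)=0\},\qquad i=1,\dots,n.\tag{1.1}$$

Nonlinear Gauss–Seidel is the classical instance. The dimension-reducing method of Grapsa and Vrahatis [7] writes each $\mathscr B_i$ as a graph $x_n=\varphi_i(y)$, $y\in\mathbb R^{n-1}$, and applies Newton's method to

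$$\Lambda(y)=\big(\varphi_n(y)-\varphi_i(y)\big)_{i<n}.\tag{1.2}$$

It is observed in [7, Section 3] that the matrix $A_p=\Lambda'(y^p)$ is usually not symmetric, although it is built from a Hessian. This raises the question of how much of the symmetry survives. Can one recognize, from the hypersurfaces alone, that a system of equations $h(x)=0$ is a minimization problem?

The closest earlier work is in game theory. If $h_i$ is the marginal cost of player $i$, we are asking for a differentiable local version of a best-response potential. Voorneveld [13] characterized such potentials by order-theoretic conditions, which give no regularity. Monderer and Shapley [9] gave a derivative test for exact potentials, where $\nabla f=h$. Ewerhart [5] showed that sign and cycle conditions on cross-derivatives are necessary for the more demanding notion of an ordinal potential, and sufficient in two classes of games. Related functions have been constructed for aggregative games [4] and tridiagonal systems [6]. We know of no necessary and sufficient condition for general hypersurfaces.

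Here we give such conditions near a regular solution. Strongly convex functions with Lipschitz gradient impose only a stability condition on one matrix. Nondegenerate $C^2$ functions impose cycle identities along the triple intersections, and no other identities. Greater smoothness brings further obstructions, which can occur even for polynomial systems.

Sections 2, 3 and 4 treat these three levels of smoothness in turn, under the assumptions on the Jacobian stated there. Section 5 applies the results to the dimension-reducing method and gives examples.

## 2. Objectives with Lipschitz gradient

**Notation.** Let $n\ge2$ and place the solution at $0$. Throughout, $h=(h_1,\dots,h_n)$ is $C^1$ near $0$, $h(0)=0$ and $J(x)=[\partial_jh_i(x)]$. We assume that $J_*=J(0)$ *is nonsingular with positive diagonal*, and we put $\ell(x)=J_*x$. For $I\subset\{1,\dots,n\}$, $x_I$ is the corresponding part of $x$, $\mathbb R^I$ is the span of the unit vectors $e_i$, $i\in I$, and

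$$\mathscr B_I=\{h_i=0,\ i\in I\},\qquad L_I=\{\ell_i=0,\ i\in I\}.$$

The class of functions with Lipschitz gradient is denoted by $C^{1,1}$. All statements refer to a neighborhood of $0$, which may be shrunk finitely many times.

An *objective* for $h$ is a $C^1$ function $f$ with $\operatorname{sgn}\partial_if=\operatorname{sgn}h_i$ for every $i$. If $f$ is strictly convex in each variable, then $\partial_if$ and $h_i$ both increase strictly with $x_i$. In that case it suffices that

$$\partial_if=0\quad\text{on }\mathscr B_i,\qquad i=1,\dots,n.\tag{2.1}$$

We use two known results.

**(W)** *Whitney's extension theorem* [14]. Let a polynomial $T_a$ of degree at most two be attached to each point $a$ of a compact set. Suppose that $\nabla^m(T_a-T_b)(b)=o(|a-b|^{2-m})$ uniformly, for $m=0,1,2$. Then some $C^2$ function has the Taylor polynomial $T_a$ at every such $a$.

**(P)** *The theorem of Vladimirov, Elsner and Beyn* [12]. Suppose that all left-infinite products of a finite set of matrices converge. Then there is a norm $N$ such that $N(Px)<N(x)$ whenever $P$ is in the set and $Px\ne x$.

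**Lemma 2.1.** *Write $x=(x_I,x')$ and $z=x_I-\sigma(x')$, where $\sigma\in C^1$ and $\sigma(0)=0$. Let $G(x')$ be a continuous symmetric matrix function. Then there is a $C^2$ function $W$ such that*

$$W=0,\qquad\nabla W=0,\qquad\nabla^2W=(Dz)^{\top}G\,Dz\qquad\text{on }\{z=0\}.$$

**Proof.** For $a,b\in\{z=0\}$ we have $Dz(a)(b-a)=o(|b-a|)$ uniformly. The prescribed Hessian is continuous. Hence (W) applies. □

The Gauss–Seidel steps of $J_*$ are the projections $P_ix=x-e_i\ell_i(x)/(J_*)_{ii}$. We say that they *converge in every order* if $x^{p+1}=P_{i_p}x^p$ converges for every $x^0$ and every sequence of indices $i_p$.

**Theorem 2.2.** *The system $h$ has a strongly convex $C^{1,1}$ objective if and only if the Gauss–Seidel steps of $J_*$ converge in every order.*

**Proof.** *Necessity.* Let $f$ be such an objective, with convexity modulus $\mu$ and $f(0)=0$. By the Arzelà–Ascoli theorem, $r^{-2}f(rx)$ converges locally in $C^1$, along a sequence $r\to0$, to a $\mu$-strongly convex function $f_0$ on $\mathbb R^n$. By (2.1), $\partial_if_0=0$ on $L_i$. So $P_i$ minimizes $f_0$ exactly along $e_i$.

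The rest is the classical argument for free steering (cf. [11]). The iterates are bounded. The steps tend to zero, since each lowers $f_0$ by at least $\frac\mu2|x^{p+1}-x^p|^2$. After discarding finitely many steps, every index in the set $K$ of indices used is used infinitely often.

Let $x^p\to\bar x$ along a subsequence, and suppose that $I=\{i\in K:\ell_i(\bar x)=0\}$ differs from $K$. Let $q\ge p$ be the first time with $i_q\notin I$. Then $x^q-x^p\in\mathbb R^I$ and $f_0(x^q)\le f_0(x^p)$, so

$$|x^q-x^p|\le\tfrac2\mu|\nabla_If_0(x^p)|\to0.$$

Thus $x^q\to\bar x$, and the steps taken from $x^q$ are bounded away from zero. This contradiction shows that $I=K$. Every cluster point is therefore the unique minimizer of $f_0$ on $x^0+\mathbb R^K$.

*Sufficiency.* Apply (P) to the $P_i$ and put $N_I(x)=\min_{w\in\mathbb R^I}N(x+w)$. A minimizer of $N$ on $x+\mathbb R^I$ is fixed by every $P_i$, $i\in I$, so it lies in $L_I$. Hence $L_I+\mathbb R^I=\mathbb R^n$, and the sum is direct because $\dim L_I=n-|I|$. It follows that all principal minors of $J_*$ are nonzero, and that

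$$N_I(x)=N(x)\iff x\in L_I.\tag{2.2}$$

In particular, each $\mathscr B_K$ is a $C^1$ graph $x_K=\sigma_K(x_{K^c})$.

By induction on $|K|$ we construct nonnegative $C^{1,1}$ functions $W_K$ such that:

1. $W_K$ and $\nabla W_K$ vanish on $\mathscr B_K$;
2. $W_K$ is strongly convex in $x_K$, uniformly in $x_{K^c}$;
3. $\partial_iW_K=0$ on $\mathscr B_i$ for every $i\in K$.

Then $W_{\{1,\dots,n\}}$ is the required objective. Set $W_\emptyset=0$. Fix $K$ with $|K|=k\ge1$, and put $z=x_K-\sigma_K(x_{K^c})\in\mathbb R^K$.

*Step 1: weights.* Let $S$ be the unit sphere of $N$ in $\mathbb R^K$. Consider $I\subsetneq K$, $i\in K\setminus I$ and $z\in S\cap L_i$. If $|I|=k-1$, then $N_I(z)<1$ by (2.2), because $L_K\cap\mathbb R^K=\{0\}$. If $|I|<k-1$, then either $N_I(z)<1$ or $N_{I\cup\{i\}}(z)=1$.

By compactness we can therefore choose $w_{k-1},w_{k-2},\dots,w_0>1$, in this order, so that for all such $I,i,z$,

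$$w_{|I|}N_I(z)^2<\max\{1,\ w_{|I|+1}N_{I\cup\{i\}}(z)^2\}.$$

The second entry is omitted when $|I|=k-1$. Define $E(z)=\max_{I\subsetneq K}w_{|I|}N_I(z)^2$, so that $E\ge N^2$. By compactness and homogeneity there are $\theta\in(0,1)$ and $\eta>0$ such that

$$w_{|I|}N_I(z)^2\le\theta^4E(z)\quad\text{if }i\in K\setminus I\text{ and }|\ell_i(z)|\le\eta|z|.\tag{2.3}$$

*Step 2: convex pieces.* On $\mathbb R^K$, the function $N_I$ is a norm of $z_{K\setminus I}$. Choose finitely many positive definite quadratic forms in $z_{K\setminus I}$ whose maximum lies between $\theta w_{|I|}N_I^2$ and $w_{|I|}N_I^2$. Suitably scaled squares of supporting functionals, plus a small Euclidean term, will do. List these forms, for all $I\subsetneq K$, as $Q_\alpha$, and let $I(\alpha)$ be the associated set.

Apply Lemma 2.1 in the variables $x_{I(\alpha)^c}$. It gives a $C^2$ function $\tilde Q_\alpha$ that is independent of $x_{I(\alpha)}$ and strongly convex in $x_{K\setminus I(\alpha)}$. By Taylor's formula, $\tilde Q_\alpha(x)=(1+o(1))Q_\alpha(z)$ as $x\to0$. Put

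$$q_\alpha=\tilde Q_\alpha+\varepsilon W_{I(\alpha)}\ge0.$$

For $\xi\in\mathbb R^K$, property 2 and the boundedness of $\nabla^2W_I$ give, almost everywhere,

$$\xi^{\top}\nabla^2W_I\,\xi\ge c|\xi_I|^2-C|\xi_{K\setminus I}|^2$$

with $c>0$. So $q_\alpha$ is strongly convex in $x_K$ when $\varepsilon>0$ is small.

Since $\mathscr B_K\subset\mathscr B_I$, we have $W_I=O(|z|^2)$ and $\nabla q_\alpha=O(|z|)$. By decreasing $\varepsilon$ and the neighborhood we arrange that $|q_\alpha-Q_\alpha|\le\theta^3(1-\theta)E$. Then

$$\max_\beta q_\beta\ge\theta^2E(z).\tag{2.4}$$

On $\mathscr B_i$, $i\in K$, we have $0=h_i(x)=\ell_i(z)+o(|z|)$. Thus (2.3) and (2.4) yield

$$q_\alpha\le\theta^3E\le\theta\max_\beta q_\beta\quad\text{on }\mathscr B_i,\text{ if }i\in K\setminus I(\alpha).\tag{2.5}$$

*Step 3: gluing.* We use a homogeneous variant of the regularized maximum familiar from Richberg's smoothing method [3]. Let $\omega_\alpha$ be independent random variables with a $C^\infty$ density compactly supported in $(1,1/\theta)$. Define

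$$M(s)=\mathbb E\max_\alpha\omega_\alpha s_\alpha,\qquad W_K=M\big((q_\alpha)_\alpha\big).$$

Near a point $s\ge0$, $s\neq0$, the function $M$ does not depend on the arguments with $s_\alpha\le\theta\max s$. The other arguments are positive, and taking $\omega_\alpha s_\alpha$ as integration variables shows that $M$ is $C^\infty$ there. By homogeneity, $\nabla M=O(1)$ and $\nabla^2M=O(1/\max s)$.

Consequently $W_K=O(|z|^2)$ and $\nabla W_K=O(|z|)$, which gives property 1. Off $\mathscr B_K$ we have, almost everywhere,

$$\nabla^2W_K=\sum_\alpha\partial_\alpha M\,\nabla^2q_\alpha+\sum_{\alpha,\beta}\partial_\alpha\partial_\beta M\,\nabla q_\alpha\nabla q_\beta^{\top},$$

and this is bounded by (2.4). The gradient is continuous and vanishes on $\mathscr B_K$, so it is Lipschitz.

Maxima and averages preserve a common modulus of convexity, which gives property 2. On $\mathscr B_i\setminus\mathscr B_K$, (2.5) shows that $\partial_\alpha M=0$ unless $i\in I(\alpha)$. In that case $\partial_iq_\alpha=\varepsilon\partial_iW_{I(\alpha)}=0$. This gives property 3 and completes the induction. □

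**Remark 2.3.** The condition holds when $J_*$ is symmetric positive definite, and also when it is strictly diagonally dominant [2]. Both classical cases of Gauss–Seidel convergence are therefore cases of exact coordinate descent on a strongly convex function. For a linear system, the function $f_0$ in the proof is an objective on all of $\mathbb R^n$.

## 3. Twice continuously differentiable objectives

Let $f$ be a $C^2$ objective with nonsingular Hessian at $0$. Since $\partial_if$ vanishes on $\mathscr B_i$, we have $\nabla\partial_if=u_i\nabla h_i$ there, where $u_i=\partial_i^2f/\partial_ih_i$. The number $u_i(0)$ is nonzero by nonsingularity, and positive because the signs agree. Symmetry of the Hessian gives

$$u_iJ_{ij}=u_jJ_{ji}\quad\text{on }\mathscr B_i\cap\mathscr B_j.\tag{3.1}$$

Eliminating the $u_i$, as in the cycle criterion for symmetrizing a matrix [10], we obtain

$$\Delta_{ijk}:=J_{ij}J_{jk}J_{ki}-J_{ji}J_{kj}J_{ik}=0\quad\text{on }\mathscr B_i\cap\mathscr B_j\cap\mathscr B_k.\tag{3.2}$$

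These necessary conditions parallel those of [5]. We show that they are sufficient, with no loss of derivatives.

**Theorem 3.1.** *Suppose that all principal minors of $J_*$ are nonzero. Then the following are equivalent:*

(a) *$h$ has a $C^2$ objective with nonsingular Hessian at $0$;*

(b) *there are continuous positive functions $u_i$ satisfying (3.1).*

*If $J_*$ has no zero entry, both are equivalent to:*

(c) *$J_{ij}(0)J_{ji}(0)>0$ for all $i,j$, and (3.2) holds for all distinct $i,j,k$.*

*An objective as in* (a) *is strongly convex near $0$ exactly when the principal minors of $J_*$ are positive.*

**Proof.** We have seen that (a) implies (b), and that (b) implies (c) when no entry vanishes.

Assume (c) and put $u_1=1$. Given $u_1,\dots,u_{k-1}$ satisfying (3.1), define $u_k=u_iJ_{ik}/J_{ki}$ on $\mathscr B_i\cap\mathscr B_k$ for $i<k$. By (3.2) these definitions agree on overlaps. Extend $\log u_k$ by Tietze's theorem. This proves (b).

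Now assume (b). Say that a $C^2$ function $\phi$ *fits* at a point $a$ if

$$\partial_i\phi(a)=0,\qquad\nabla\partial_i\phi(a)=u_i(a)\nabla h_i(a)\tag{3.3}$$

for every $i$ with $a\in\mathscr B_i$. This depends only on the second-order Taylor polynomial at $a$. Let $Z_k$ be the set of points lying on at least $k$ of the hypersurfaces. The matrix $H=\operatorname{diag}(u_i(0))J_*$ is symmetric, and $\frac12x^{\top}Hx$ fits on $Z_n=\{0\}$.

Suppose that $\phi$ fits on $Z_{k+1}$, where $1\le k<n$. Fix $I$ with $|I|=k$ and write $x=(x_I,x')$. As $H_{II}$ is nonsingular, the equation $\nabla_I\phi=0$ defines a $C^1$ graph $x_I=\tau(x')$. The function

$$v(x')=\phi(\tau(x'),x')$$

is $C^2$, because $\nabla v(x')=(\nabla_{x'}\phi)(\tau(x'),x')$. Its Hessian is the Schur complement of the $I\times I$ block in $\nabla^2\phi$.

The set $\mathscr B_I$ is also a $C^1$ graph over $x'$, and on it $G=[u_iJ_{ij}]_{i,j\in I}$ is symmetric by (3.1). Let $W$ be given by Lemma 2.1 for this graph and this matrix, and put $\phi_I=v+W$. On $\mathscr B_I$ we have $Dz=J_{II}^{-1}Dh_I$. The rows of $\nabla^2\phi_I$ indexed by $I$ are therefore

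$$G\,Dz=\operatorname{diag}(u_i)_{i\in I}\,Dh_I.$$

So $\phi_I$ satisfies (3.3) on $\mathscr B_I$ for all $i\in I$.

At a point $a\in\mathscr B_I\cap Z_{k+1}$, the functions $\phi_I$ and $\phi$ have the same Taylor polynomial. Indeed, $\nabla_I\phi(a)=0$ gives $a_I=\tau(a')$, so the values and gradients agree. The rows of the Hessians indexed by $I$ agree by (3.3). Both Schur complements equal $\nabla^2v(a')$, so the remaining blocks agree too.

The Taylor polynomials of the $\phi_I$ on the sets $\mathscr B_I$ thus form a single family on $Z_k$, and every member fits. To check the hypothesis of (W), take $a\in\mathscr B_I$ and $b\in\mathscr B_{I'}$. In the $C^1$ chart $t=h(x)$ these sets are coordinate subspaces. Setting the $I'$-coordinates of $h(a)$ to zero gives a point $c\in\mathscr B_I\cap\mathscr B_{I'}$ with $|b-c|\le C|a-b|$. The Taylor polynomial of $\phi_I-\phi_{I'}$ at $c$ is zero, so, uniformly,

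$$\nabla^m(\phi_I-\phi_{I'})(b)=o(|a-b|^{2-m}),\qquad m=0,1,2.$$

Together with Taylor's formula for $\phi_I$ at $a$, this is the required estimate. Hence some $C^2$ function fits on $Z_k$.

At $k=1$ we obtain a function satisfying (2.1) whose Hessian at $0$ is $H$. Since $H_{ii}>0$, it is an objective, and (a) follows. The last assertion is Sylvester's criterion, because the principal minors of $\operatorname{diag}(u_i(0))J_*$ and $J_*$ have the same signs. □

## 4. Smooth objectives and their obstructions

Let $H$ be symmetric positive definite, with unit diagonal and no zero entry. An *$H$-system* is a $C^\infty$ system with $J_*=H$ that satisfies (3.2). Every smooth system with positive principal minors that satisfies (c) becomes an $H$-system after the $h_i$ and $x_i$ are multiplied by positive constants.

By Theorem 3.1, each $H$-system has a strongly convex $C^2$ objective. To see whether it has a smoother one, we examine Taylor expansions.

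Use the coordinates $t=Hx$, in which $\partial_i=\sum_jH_{ij}\,\partial/\partial t_j$. Let $\mathscr R_d$ be the space of tuples $(r_1,\dots,r_n)$, where $r_i$ is a form of degree $d-1$ in the variables $t_j$, $j\ne i$. For a form $\psi$ of degree $d$, define

$$T_d\psi=\big(\partial_i\psi|_{t_i=0}\big)_{i=1}^n\in\mathscr R_d.$$

The condition $T_d\psi=0$ is of the type that defines the quasi-invariants of [1].

**Lemma 4.1.** *Let $d\ge3$, $r\in\mathscr R_d$ and $h=\ell+r+O(|x|^d)$. If $h$ has a $C^d$ objective with nonsingular Hessian at $0$, then $r$ is in the range of $T_d$.*

**Proof.** The Hessian $\operatorname{diag}(u_i(0))H$ is symmetric, so the $u_i(0)$ are equal. We scale them to $1$. With forms $f_m$ of degree $m$,

$$\partial_if=t_i+\partial_if_3+\dots+\partial_if_d+o(|t|^{d-1}).$$

On $\mathscr B_i$ we have $t_i=-r_i+O(|t|^d)$. Substituting and comparing terms of degree $d-1$ gives $T_df_d=r$. □

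**Lemma 4.2.** *For $n=3$, the map $T_3$ is onto. The map $T_4$ is onto if and only if $|H_{12}|,|H_{13}|,|H_{23}|$ are not all equal.*

**Proof.** Write $\xi_j$ for $\partial/\partial t_j$ and put $m=d-1$. A functional annihilating the range is a triple of forms $w_i(\xi)$ of degree $m$, with $w_i$ free of $\xi_i$, such that

$$\sum_{i=1}^3(H\xi)_i\,w_i(\xi)=0.\tag{4.1}$$

For $\{i,j,k\}=\{1,2,3\}$, let $p_{ij}$ and $q_{ij}$ be the coefficients of $\xi_j^m$ and $\xi_j^{m-1}\xi_k$ in $w_i$. For $m=2,3$ these are all the coefficients. Put $s_{ij}=H_{ij}p_{ij}$ and $C_{ij}=H_{ij}-H_{ik}H_{jk}$. The coefficients of $\xi_j^{m+1}$ and $\xi_j^m\xi_k$ in (4.1) give

$$s_{kj}=-s_{ij},\qquad q_{ij}=\frac{s_{ij}C_{ij}}{H_{ij}^2H_{jk}}.\tag{4.2}$$

At most one of $C_{12},C_{13},C_{23}$ vanishes, since $C_{ij}=C_{jk}=0$ would force $H_{ik}^2=1$. Consequently $w=0$ as soon as all the $q_{ij}$ vanish.

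Let $m=2$. Then $q_{ij}=q_{ik}=:q_i$, and the coefficient of $\xi_1\xi_2\xi_3$ gives $q_1+q_2+q_3=0$. By (4.2), any two of the three numbers $q_iC_{jk}/H_{jk}$ have sum zero. So all three are zero. Hence two of the $q_i$ vanish, and then so does the third.

Let $m=3$. The coefficients of $\xi_i\xi_j^2\xi_k$ and $\xi_j^2\xi_k^2$ give

$$q_{ij}+q_{kj}=0,\qquad H_{ik}q_{ij}+H_{ij}q_{ik}=0.$$

If $w\ne0$, it follows that all the $q_{ij}$, and hence all the $s_{ij}$, are nonzero. By (4.2),

$$0=q_{ij}+q_{kj}=\frac{s_{ij}H_{ik}(H_{ij}^2-H_{jk}^2)}{H_{ij}^2H_{jk}^2},$$

so the three moduli are equal.

Conversely, let the moduli be equal. After changing the signs of some coordinates, the three entries have a common value $\gamma$. Put

$$V(a,b)=\gamma(a^3-b^3)+(1-\gamma)ab(a-b).\tag{4.3}$$

Then $w=(V(\xi_2,\xi_3),V(\xi_3,\xi_1),V(\xi_1,\xi_2))$ satisfies (4.1). □

**Theorem 4.3.** *Let $H$ be symmetric positive definite, with unit diagonal and no zero entry.*

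(i) *Suppose that $n=2$, or that $n=3$ and $|H_{12}|,|H_{13}|,|H_{23}|$ are not all equal. Then every $H$-system has a strongly convex $C^\infty$ objective, which can be taken analytic if the system is analytic.*

(ii) *In all other cases, some $H$-system has no $C^4$ objective with nonsingular Hessian at $0$.*

(iii) *If $n\ge4$ and the off-diagonal entries of $H$ are equal, then* (ii) *holds with $C^3$ in place of $C^4$.*

*For $n\le4$, the systems in* (ii) *and* (iii) *can be taken analytic.*

**Proof.** *Part* (i). Use the chart $t=h(x)$, in which $\partial_i=\sum_jJ_{ji}\,\partial/\partial t_j$. We must make the residuals $\rho_i=\partial_if|_{t_i=0}$ vanish. Start from $f=\frac12t^{\top}H^{-1}t$, for which $\rho_i=O(|t|^2)$.

It suffices to make each $\rho_i$ divisible by $t_j^2$ for all $j\ne i$. Once this is done, subtracting

$$\sum_it_i\,(\rho_i/J_{ii})|_{t_i=0}$$

from $f$ removes all the residuals. For $n=2$ the divisibility already holds.

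For $n=3$, Lemma 4.2 lets us add a cubic and then a quartic form so that $\rho_i=O(|t|^4)$. For each $k$, with $\{i,j,k\}=\{1,2,3\}$, consider a correction

$$\psi_k=a_it_i+a_jt_j+b_it_i^2+b_jt_j^2$$

whose coefficients are functions of $t_k$. On the $t_k$-axis it changes $\rho_i$ by $J_{ii}a_i+J_{ji}a_j$ and $\rho_j$ by $J_{ij}a_i+J_{jj}a_j$. We cancel both residuals there with $a_i,a_j=O(t_k^4)$.

On the same axis, $\partial\rho_i/\partial t_j$ changes by $2J_{ji}b_j+O(t_k^3)$, where the last term involves only $a_i,a_j$. The same holds with $i$ and $j$ exchanged. We cancel both derivatives with $b_i,b_j=O(t_k^3)$.

Thus $\psi_k$ is divisible by $t_k^3$, so it does not affect the residuals or their first derivatives on the other two axes. Adding $\psi_1+\psi_2+\psi_3$ gives the required divisibility. All corrections are $O(|t|^3)$, so the Hessian in $x$ at $0$ remains $H$. All operations preserve analyticity.

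*The case $n=3$ of* (ii). Assume, as we may, that the off-diagonal entries equal $\gamma$, and take

$$h=(\ell_1,\ \ell_2,\ \ell_3+\ell_1^3).\tag{4.4}$$

Condition (3.2) concerns only the origin, where it holds. The functional built from (4.3) takes the value $6\gamma\ne0$ on $(0,0,t_1^3)$. Now apply Lemma 4.1.

*The case $n=4$.* Let $d=4$ for (ii) and $d=3$ for (iii). The map $T_4$ goes from dimension $35$ to dimension $40$ and annihilates $(x^{\top}Hx)^2$. The map $T_3$ goes from dimension $20$ to dimension $24$. When the off-diagonal entries equal $\gamma$, it annihilates

$$(1-\gamma)^2\sum_ix_i^3-\gamma^2\Big(\sum_ix_i\Big)^3.$$

In either case the range of $T_d$ has codimension at least five.

For $h=\ell+r$, the lowest-order part of $\Delta_{ijk}$ is a form of degree $d-2$ that depends linearly on $r$. Its vanishing on the line $L_{\{i,j,k\}}$ is one linear condition. There are four triples, so we can choose $r$ outside the range of $T_d$ that satisfies all four conditions.

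Let $\chi$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. For small $|s|$, the map $h^s=\ell+s\chi r$ is a diffeomorphism of $\mathbb R^4$. We correct it so that (3.2) holds exactly.

For each $l$, order the other three indices as $i,j,k$ so that $H_{ki}\ne H_{kj}H_{ji}$. This is possible by the observation following (4.2). Parametrize the curve $\mathscr B_{\{i,j,k\}}$ of $h^s$ by $\tau=h_l^s$, and set on it

$$\beta_l(s,\tau)=-\frac{\Delta_{ijk}}{J_{jk}(J_{jj}J_{ki}-J_{kj}J_{ji})}.$$

This function is smooth, and it is $O(\tau^{d-1})$ by the choice of $r$. It vanishes for $s=0$ and at points of the curve outside the unit ball. Let $\chi_1$ be a compactly supported smooth cutoff equal to $1$ on that ball. Simultaneously for the four values of $l$, add

$$\chi_1\,\beta_l(s,h_l^s)\,h_j^s\tag{4.5}$$

to the $i$th component, and call the result $\tilde h^s$.

On its own curve, (4.5) vanishes and adds $\beta_l$ times row $j$ of the Jacobian to row $i$. This cancels $\Delta_{ijk}$. The other three curves lie in $\{h_l^s=0\}$, where (4.5) vanishes together with its gradient. For small $|s|$, the map $\tilde h^s$ is still a diffeomorphism, so its triple intersections are the same four curves. It therefore satisfies (3.2) on all of $\mathbb R^4$.

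Near $0$ it is analytic and equals $\ell+sr+O(|x|^d)$. For $s\ne0$, Lemma 4.1 excludes a $C^d$ objective with nonsingular Hessian. Note also that $\tilde h^0=\ell$, and that $\tilde h^s=\ell$ outside a fixed compact set.

*The case $n>4$.* Let $K=\{1,2,3,4\}$ and write $x=(x_K,x')$. Put $z=H_{KK}^{-1}\ell_K(x)$, which is $x_K$ plus a linear function of $x'$. Take the family $\tilde h^s$ belonging to $H_{KK}$. Choose points $a_\nu\to0$ in $L_K$, with disjoint neighborhoods $U_\nu$ that miss every $L_j$, $j>4$. In $U_\nu$, replace $\ell_K$ by

$$\delta_\nu\,\tilde h^{s_\nu(x')}(z/\delta_\nu).$$

Here $s_\nu$ is a smooth bump with $s_\nu(a_\nu')\ne0$. First choose $\delta_\nu$ and the support of $s_\nu$ so that the change is compactly supported in $U_\nu$. Then make $s_\nu$ so small that the change has $C^\nu$ norm at most $2^{-\nu}$.

The resulting system is $C^\infty$, and its Jacobian is $H$ outside the $U_\nu$. Inside $U_\nu$ only triples from $K$ occur. For these, (3.2) involves only derivatives in $x_K$, so it holds on every slice $x'=\text{const}$. We thus have an $H$-system.

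A $C^d$ objective with nonsingular Hessian at $0$ would be strongly convex near $0$. For large $\nu$, its restriction to the slice through $a_\nu$ would contradict the case $n=4$. □

## 5. Applications to the dimension-reducing method

For the graphs in (1.2), take $h_i=\pm(x_n-\varphi_i(y))$. As in [7], write $\Lambda'=[a_{ij}]$ and $v_i=\varphi_i-\varphi_n$. For distinct $i,j,k<n$, the identities (3.2) become

$$a_{ij}\,\partial_i\varphi_n=a_{ji}\,\partial_j\varphi_n\qquad\text{where }v_i=v_j=0,\tag{5.1}$$

$$\partial_j\varphi_i\,\partial_k\varphi_j\,\partial_i\varphi_k=\partial_i\varphi_j\,\partial_j\varphi_k\,\partial_k\varphi_i\qquad\text{where }v_i=v_j=v_k.\tag{5.2}$$

At the solution, (5.1) contains the symmetry criterion of [7, Lemma 3.1]. When the entries and principal minors of $J_*$ are nonzero, Theorem 3.1 shows that (5.1) and (5.2) are the only identities that a $C^2$ objective imposes on the data of the method.

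The iteration $y^{p+1}=y^p-\Lambda'(y^p)^{-1}\Lambda(y^p)$ makes sense whenever the $\varphi_i$ are $C^1$, even if $f$ is only $C^{1,1}$. For such objectives, convexity places no local restriction on it.

**Corollary 5.1.** *Let $F$ be a $C^1$ map of a neighborhood of $0\in\mathbb R^{n-1}$ into $\mathbb R^{n-1}$, with $F(0)=0$ and $F'(0)$ nonsingular. Near $0$, Newton's iteration for $F$ is the dimension-reducing iteration of a strongly convex $C^{1,1}$ function of $n$ variables. For $n\le3$ this function can be taken $C^2$, and it can be taken $C^\infty$ or analytic if $F$ is.*

**Proof.** Choose a positive definite $H$ with unit diagonal and distinct positive entries above it. The matrix $A=[H_{ij}/H_{in}-H_{nj}]_{i,j<n}$ is a row-scaled Schur complement, so it is nonsingular. The map $\Lambda=AF'(0)^{-1}F$ has the same Newton iteration as $F$. Put

$$\varphi_n=-\sum_{j<n}H_{nj}y_j,\qquad\varphi_i=\varphi_n-\Lambda_i\ \ (i<n),\qquad h_i=H_{in}(x_n-\varphi_i).$$

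Then $J_*=H$, and Theorem 2.2 applies. For $n\le3$, condition (3.2) concerns at most the origin, so Theorem 3.1 and, for smooth $F$, Theorem 4.3(i) apply as well. □

**Remark 5.2.** The choice $F(y)=y+|y|^{3/2}$ gives a strongly convex $C^2$ function on which the method has order $3/2$. The order two stated in [7, Theorem 2.1] therefore needs a further hypothesis, such as Lipschitz continuity of the $\nabla\varphi_i$.

**Example 5.3** (*a rotational system*). Let $h=(x_1+ax_2,\ x_2-ax_1)$ with $a>0$. A Gauss–Seidel sweep multiplies $x_2$ by $-a^2$. So a strongly convex $C^{1,1}$ objective exists exactly when $a<1$. Since $J_{12}J_{21}<0$, it is never $C^2$.

In the next two examples, $H$ has unit diagonal and off-diagonal entries $1/2$.

**Example 5.4** (*symmetry at the solution is not enough*). Let $h=(\ell_1+\ell_2\ell_4,\ \ell_2,\ \ell_3,\ \ell_4)$. It has a strongly convex $C^{1,1}$ objective. It has no strongly convex $C^2$ objective, because $\Delta_{123}=\ell_4/8$ on $\mathscr B_{\{1,2,3\}}$.

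**Example 5.5** (*the exceptional family*). The cubic system (4.4) has a strongly convex objective of class $C^2$ but none of class $C^4$. After any sufficiently small nonzero change of $H_{12}=H_{21}$, it has an analytic one.

## 6. Concluding remarks

Near a regular solution, the hypersurfaces of a strongly convex function with Lipschitz gradient need not show any symmetry. The only restriction is that Gauss–Seidel converge in every order for their tangent hyperplanes. Symmetry appears with the second derivative, in the form (3.1). For $n\ge4$, the class $C^2$ in Theorem 3.1 cannot be raised to $C^3$, even for smooth hypersurfaces.

We have not treated global existence for nonlinear systems, or objectives with singular Hessian. For $n\ge4$, Theorem 4.3 shows that smooth objectives satisfy further conditions, but it does not list them all.

## References

[1] O.A. Chalykh and A.P. Veselov, Commutative rings of partial differential operators and Lie algebras, *Comm. Math. Phys.* **126** (1990) 597–611.

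[2] D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.* **2** (1969) 199–222.

[3] J.-P. Demailly, *Complex Analytic and Differential Geometry* (Institut Fourier, Grenoble, 2012), Chapter I, Section 5.

[4] P. Dubey, O. Haimanko and A. Zapechelnyuk, Strategic complements and substitutes, and potential games, *Games Econom. Behav.* **54** (2006) 77–94.

[5] C. Ewerhart, Ordinal potentials in smooth games, *Econom. Theory* **70** (2020) 1069–1100.

[6] B. Fiedler and T. Gedeon, A Lyapunov function for tridiagonal competitive-cooperative systems, *SIAM J. Math. Anal.* **30** (1999) 469–478.

[7] T.N. Grapsa and M.N. Vrahatis, A dimension-reducing method for unconstrained optimization, *J. Comput. Appl. Math.* **66** (1996) 239–253.

[8] B. Malgrange, *Ideals of Differentiable Functions* (Oxford Univ. Press, London, 1966). Chapter I treats Łojasiewicz's gluing of Whitney fields on regularly situated sets, the device used in the proof of Theorem 3.1.

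[9] D. Monderer and L.S. Shapley, Potential games, *Games Econom. Behav.* **14** (1996) 124–143.

[10] S.V. Parter and J.W.T. Youngs, The symmetrization of matrices by diagonal matrices, *J. Math. Anal. Appl.* **4** (1962) 102–110.

[11] S. Schechter, Iteration methods for nonlinear problems, *Trans. Amer. Math. Soc.* **104** (1962) 179–189.

[12] A. Vladimirov, L. Elsner and W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, *Linear Algebra Appl.* **312** (2000) 125–134.

[13] M. Voorneveld, Best-response potential games, *Econom. Lett.* **66** (2000) 289–295.

[14] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* **36** (1934) 63–89.
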